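# Memorization is a winning bet: a short proof of the memorization gap bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Bansal, Kaplun and Barak (2021), which bounds the memorization gap of a simple classifier fitted on a self-supervised representation. The proof uses one classical fact three times: mutual information is the value of the best fair bet. Two uses order the three complexity measures in the theorem, and the third turns a memorization gap into a profitable bet. No outside theorem is imported. In particular, we do not use Pinsker's inequality, data processing, the chain rule, or conditional entropy.

We obtain the theorem for all three measures, with its explicit constant. The same computation improves the dependence on the noise rate $\eta$ from $1/\eta$ to $O(1/\sqrt{\eta})$, with a constant that is optimal for the deviation and prediction complexities.

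## 1 Introduction

Many classifiers are trained in two stages. A representation is learned from the unlabeled training points, and a simple classifier is then fitted to the labels on top of it. Bansal, Kaplun and Barak (2021), henceforth BKB, call these *Self-Supervised + Simple* (SSS) algorithms. Since the representation may be rich enough to store the training set, simplicity of the second stage does not by itself guarantee generalization.

BKB study such algorithms by randomizing an $\eta$ fraction of the training labels. They bound the generalization gap by the sum of a *robustness gap*, a *rationality gap* and a *memorization gap*. The last of these measures how much less often the classifier recovers the true label on a corrupted training point than on a typical one. Their main theorem bounds it by $\frac1\eta\sqrt{\mathsf C/(2n)}$, where $n$ is the sample size and $\mathsf C$ is any of three complexity measures of the second stage.

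Our proof reads the three measures in terms of a gambler who sees the classifier's output and bets on the label noise. The smallest measure is what she can gain by using one betting rule on every sample. The middle one is what she can gain with a separate rule for each sample. The largest bounds what she can gain with any rule at all. More freedom can only help her, so the measures are ordered. The theorem then follows by exhibiting one bet that profits from memorization.

**Our results.**

1. We prove the BKB theorem, including the comparison of its three measures, from the definition of mutual information. The only analytic inputs are $\log x\le x-1$ and one second derivative (Section 3).
2. The proof replaces the factor $1/\eta$ by $\sqrt{(1-p)/p}$, where $p$ is the probability that a label changes. The new factor is never larger. At the rate $\eta=0.05$ of BKB's experiments, it is about $4.6$ for ten classes and $4.4$ for a thousand, instead of $20$.
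3. We show that the new factor cannot be improved for the two smaller measures (Theorem 4.1).

### 1.1 Related work

The closest work is BKB's own proof (their Theorems 3.1 and 3.2 and Lemmas A.1 and A.2), which is the only earlier proof we know of. It uses different tools for each step:

| Step | BKB | This paper |
|---|---|---|
| $\mathsf C^{\rm dc}\le \mathsf C^{\rm pc}$ | Expansion into conditional entropies; conditioning reduces entropy | Reuse a bet |
| $\mathsf C^{\rm pc}\le \mathsf C^{\rm mdl}$ | Data processing; a superadditivity lemma proved by the chain rule, conditioning and induction | Multiply bets |
| Gap versus $\mathsf C^{\rm dc}$ | Data processing; a lemma on Bernoulli pairs, derived from Pinsker's inequality (quoted) | Exhibit a bet |
| Averaging over training sets | Jensen's inequality | Linearity |

Our ingredients are classical. Lemma 3.1 is due to Kelly (1956) and is a form of the Gibbs, or Donsker–Varadhan, variational principle. Inequality (2) is the Bernoulli case of a lemma of Hoeffding (1963). We prove both. Variational principles are a standard route to Pinsker-type and tensorization inequalities (see Boucheron et al., 2013, Chapter 4).

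In learning theory, Russo and Zou (2016) and Xu and Raginsky (2017) combine the variational principle with subgaussian estimates, and the proof of Theorem 3.3 adapts their argument. Bu et al. (2020) give per-sample bounds and compare them with whole-sample bounds through the chain rule. Jang et al. (2023) derive PAC-Bayes bounds by betting. Harutyunyan et al. (2020) relate label-noise memorization to mutual information through Fano's inequality. Our contribution is to reduce all of the BKB theorem to Kelly's lemma, with a bet that gives the sharp dependence on the noise.

### 1.2 Paper organization

Section 2 sets up the noisy experiment and states the theorem. The entire proof is in Section 3. Section 4 shows tightness, and Section 5 concludes.

### Notation

Boldface letters denote $n$-tuples. The label set is $\mathcal Y=\mathbb Z_k$ with $k\ge2$, and labels are added modulo $k$. Logarithms are natural; measuring information in bits only enlarges our upper bounds. For discrete random variables $U,V$, let

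$$
\rho(u,v)=\frac{\Pr[U=u,\,V=v]}{\Pr[U=u]\,\Pr[V=v]},
$$

with $\rho=1$ where the denominator vanishes. The mutual information is $I(U;V)=\mathbb E\log\rho(U,V)$. It is symmetric in $U$ and $V$. Since $\rho(u,v)\le1/\Pr[U=u]$, it is at most the entropy $H(U)$. A random variable that is not discrete has infinite entropy.

## 2 Formal statement of results

An *SSS algorithm* is a pair $T=(T_{\rm pre},T_{\rm fit})$ of possibly randomized procedures. Given any distribution $\mathcal D$ on $\mathcal X^n\times\mathcal Y^n$ and $\eta\in(0,1]$, the *$\eta$-noisy experiment* runs as follows, with fresh randomness at each step.

1. Draw $(\boldsymbol x,\boldsymbol y)\sim\mathcal D$, compute the representation $r=T_{\rm pre}(\boldsymbol x)$, and put $r_i=r(x_i)$.
2. Draw independent $N_1,\dots,N_n$. Each is set to $0$ with probability $1-\eta$ and is otherwise drawn uniformly from $\mathbb Z_k$. Put $\tilde y_i=y_i+N_i$.
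3. Compute the classifier $g=T_{\rm fit}(\boldsymbol r,\tilde{\boldsymbol y})$ and its deviations $\Delta_i=g(r_i)-y_i$.
4. Draw a uniform index $J\in[n]$ and put $(\Delta,N)=(\Delta_J,N_J)$.

Let $Z=\mathbf 1[\Delta=0]$ indicate a correct prediction, and let $B=\mathbf 1[N\ne0]$ indicate a corrupted label. Whatever $(\boldsymbol r,\boldsymbol y)$ is, the corruption probability is

$$
p=\mathbb E B=\eta\,(1-1/k),\qquad\text{so that}\qquad \eta/2\le p<1 .
$$

The accuracy on the training set is $\mathsf{Train}(\eta)=\mathbb E Z$, and the accuracy on its corrupted part is $\mathsf{NTrain}(\eta)=\mathbb E[Z\mid B=1]$. The *memorization gap* is $\max(\gamma,0)$, where

$$
\gamma=\mathsf{Train}(\eta)-\mathsf{NTrain}(\eta)=\tfrac1p\,\mathbb E\big[Z\,(p-B)\big]. \tag{1}
$$

**Theorem I (Memorization gap bound).** *Let $T$, $\mathcal D$ and $\eta$ be as above, and let $\mathsf C$ be any of the three measures in Definition 2.1. Then*

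$$
\text{Memorization gap}(T)\;\le\;\sqrt{\frac{1-p}{p}}\,\sqrt{\frac{\mathsf C}{2n}}\;\le\;\frac1\eta\sqrt{\frac{\mathsf C}{2n}} .
$$

The outer inequality is Theorem II of BKB, with the explicit constant of their Theorem 3.2.

### 2.1 Complexity measures

**Definition 2.1 (BKB).** With $(\boldsymbol r,\boldsymbol y)$ held fixed, the *deviation complexity*, *prediction complexity* and *minimum description length* of $T_{\rm fit}$ are

$$
\mathsf C^{\rm dc}_{\boldsymbol r,\boldsymbol y}=n\,I(\Delta;N),\qquad
\mathsf C^{\rm pc}_{\boldsymbol r,\boldsymbol y}=\sum_{i=1}^n I(\Delta_i;N_i),\qquad
\mathsf C^{\rm mdl}_{\boldsymbol r,\boldsymbol y}=H(g).
$$

Without subscripts, the symbols denote the averages over $(\boldsymbol r,\boldsymbol y)$.

BKB write the $i$-th term of $\mathsf C^{\rm pc}$ as $I(g(r_i);\tilde y_i)$. This is the same number, since subtracting the constant $y_i$ only renames values. If $g$ can be described in $b$ bits, then $H(g)\le b$.

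## 3 Proof of Theorem I

A *fair bet on $V$ given $U$* is a function $w\ge0$ such that

$$
\sum_v\Pr[V=v]\,w(u,v)\le1\qquad\text{for every fixed }u .
$$

Think of $w(u,v)$ as the factor multiplying the wealth of a gambler who receives the hint $u$, when the outcome is $v$. Fairness says that a hint unrelated to the outcome brings no expected profit. The *value* of the bet is $\mathbb E\log w(U,V)$, which may be $-\infty$.

**Lemma 3.1 (Kelly).** *Let $U$ be discrete and let $V$ take finitely many values. The largest value of a fair bet on $V$ given $U$ is $I(U;V)$.*

*Proof.* The bet $\rho$ is fair and has value $I(U;V)$. For any fair $w$, the inequality $\log x\le x-1$ gives

$$
\mathbb E\log\frac{w(U,V)}{\rho(U,V)}\;\le\;\mathbb E\,\frac{w(U,V)}{\rho(U,V)}-1\;\le\;\sum_{u,v}\Pr[U=u]\Pr[V=v]\,w(u,v)-1\;\le\;0. \qquad\square
$$

The first two uses of the lemma reduce Theorem I to the case of $\mathsf C^{\rm dc}$.

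**Theorem 3.2 (Ordering of the measures).** *For every $(\boldsymbol r,\boldsymbol y)$, we have $\mathsf C^{\rm dc}_{\boldsymbol r,\boldsymbol y}\le\mathsf C^{\rm pc}_{\boldsymbol r,\boldsymbol y}\le\mathsf C^{\rm mdl}_{\boldsymbol r,\boldsymbol y}$.*

*Proof.* **Reuse a bet.** Let $w$ be a best bet on $N$ given $\Delta$. Each $N_i$ has the same law as $N$, so $w$ is also a fair bet on $N_i$ given $\Delta_i$. Hence

$$
n\,I(\Delta;N)=\sum_i\mathbb E\log w(\Delta_i,N_i)\le\sum_i I(\Delta_i;N_i).
$$

**Multiply bets.** We may assume $H(g)<\infty$. Let $w_i$ be a best bet on $N_i$ given $\Delta_i$. The $N_i$ are independent, so $\prod_i w_i(g(r_i)-y_i,\,N_i)$ is a fair bet on $\boldsymbol N=(N_1,\dots,N_n)$ given $g$. Hence

$$
\sum_i I(\Delta_i;N_i)=\mathbb E\log\prod_i w_i(\Delta_i,N_i)\le I(g;\boldsymbol N)\le H(g). \qquad\square
$$

Since mutual information is symmetric, the gambler may also take the noise as her hint and bet on whether the classifier is correct. A memorization gap is exactly what makes this profitable.

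**Theorem 3.3 (Theorem I for the deviation complexity).**

$$
|\gamma|\;\le\;\sqrt{\frac{1-p}{p}}\,\sqrt{\frac{\mathsf C^{\rm dc}}{2n}}\;\le\;\frac1\eta\sqrt{\frac{\mathsf C^{\rm dc}}{2n}} .
$$

*Proof.* **Exhibit a bet.** Fix $\lambda\in\mathbb R$, condition on $(\boldsymbol r,\boldsymbol y)$, and let $m=\mathbb E Z$. The function $L(s)=\log\mathbb E e^{sZ}=\log(1-m+me^s)$ has $L(0)=0$, $L'(0)=m$ and $L''=L'(1-L')\le\frac14$. Thus $L(s)\le ms+s^2/8$, that is,

$$
\mathbb E\,e^{\,s(Z-m)-s^2/8}\le1\qquad\text{for every fixed }s\in\mathbb R. \tag{2}
$$

Choose the stake $S=\lambda(p-B)$, which is a function of $N$. By (2), $e^{S(Z-m)-S^2/8}$ is a fair bet on $\Delta$ given $N$. Since $\mathbb E S=0$ and $\mathbb E S^2=\lambda^2p(1-p)$, Lemma 3.1 gives

$$
I(\Delta;N)\;\ge\;\lambda\,\mathbb E\big[Z(p-B)\big]-\frac{\lambda^2p(1-p)}8 .
$$

Average over $(\boldsymbol r,\boldsymbol y)$ using (1), and then take $\lambda=4\gamma/(1-p)$:

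$$
\frac{\mathsf C^{\rm dc}}n\;\ge\;\lambda p\gamma-\frac{\lambda^2p(1-p)}8\;=\;\frac{2p\,\gamma^2}{1-p}.
$$

This is the first inequality. The second holds because $p\ge\eta/2$ gives $\frac{1-p}{p}\le\frac2\eta-1\le\frac1{\eta^2}$. $\square$

Theorem 3.3 and the average of Theorem 3.2 over $(\boldsymbol r,\boldsymbol y)$ prove Theorem I.

**Remark 3.4 (The corruption probability).** BKB's proof takes $\mathbb E B=\eta$. A uniformly redrawn label can equal the original one, so under their definition $\mathbb E B=\eta(1-1/k)$, and their argument gives the factor $1/p$ rather than $1/\eta$. Theorem I shows that their stated constant is nevertheless correct. If labels are instead changed with probability exactly $\eta<1$, our proof applies unchanged with $p=\eta$.

## 4 The bound is tight

This section is not needed for Theorem I. It shows that the short proof loses nothing in the constant.

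**Theorem 4.1 (Tightness).** *Fix any $n\ge1$, $k\ge2$ and $\eta\in(0,1]$. For $\mathsf C\in\{\mathsf C^{\rm dc},\mathsf C^{\rm pc}\}$, Theorem I becomes false if $\sqrt{(1-p)/p}$ is replaced by a smaller number.*

*Proof.* Take the fixed training set with $r_i=i$ and $y_i=0$, and let $0<\varepsilon<\frac12$. Independently for each $i$, let $T_{\rm fit}$ set $g(i)=0$ with probability $\frac12+\varepsilon\,(p-\mathbf 1[\tilde y_i\ne0])$, and $g(i)=1$ otherwise. Then $\mathbb E Z=\frac12$ and $\gamma=\varepsilon(1-p)$.

All pairs $(\Delta_i,N_i)$ have the same law, so $\mathsf C^{\rm dc}=\mathsf C^{\rm pc}$. The binary entropy function satisfies $h(\frac12+x)=\log2-2x^2+O(x^4)$, and therefore

$$
\frac{\mathsf C^{\rm dc}}n=\log2-\mathbb E\,h\!\left(\tfrac12+\varepsilon(p-B)\right)=2\varepsilon^2p(1-p)+O(\varepsilon^4).
$$

As $\varepsilon\to0$, the ratio $\gamma\big/\sqrt{\mathsf C^{\rm dc}/(2n)}$ tends to $\sqrt{(1-p)/p}$. $\square$

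## 5 Conclusions and open questions

The memorization gap bound follows from reusing a bet, multiplying bets, and exhibiting a bet. Each step uses one property of the noise: its coordinates have the same law, they are independent, and the corruption indicator has mean $p$. The improved dependence on $\eta$ arises because the gambler's stake is large only on the rare corrupted samples, so the correction $S^2/8$ is small on average.

Theorem 4.1 uses an artificial fitting procedure. It does not tell us how tight the bound is for the linear classifiers used in practice, nor does it determine the best constant for $\mathsf C^{\rm mdl}$ at a given $n$. As in BKB, passing from memorization to generalization also requires bounds on the robustness and rationality gaps, which we do not address.
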